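# Optimally Conditioned Local Measurements for Phase Retrieval: Pinhole Masks and a Single Sparse Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for phase retrieval from local measurements begin by solving a linear system for a band of the lifted signal. For masks of length $\delta$, the known bounds on the condition number of this system are $\mathcal O(\delta^2)$ and $\mathcal O(\delta)$. We ask how small the condition number can be. We show that its square is the value of a convex program, and that the optimal condition number is $(c_*+o(1))\sqrt\delta$ with $1.560<c_*<1.582$. The upper bound is attained by masks with at most five nonzero entries. We then construct a single nonnegative ptychographic window with condition number at most $(2+o(1))\sqrt\delta$, and show that a bounded number of windows comes arbitrarily close to $c_*$. As a by-product we obtain, for every large $d$, an explicit vector on $\mathbb Z_d$ whose smallest ambiguity coefficient is within a factor $\sqrt2+o(1)$ of the largest possible value.

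## 1. Introduction

In phase retrieval one observes noisy intensities $|\langle \mathbf a_j,\mathbf x_0\rangle|^2$ and seeks $\mathbf x_0\in\mathbb C^d$ up to a global phase. In scanning methods such as ptychography, each $\mathbf a_j$ is a translate of a short mask. Iwen, Preskitt, Saab and Viswanathan [7], building on [8], recover $\mathbf x_0$ from such data in two stages. They first solve a linear system for the entries of $\mathbf x_0\mathbf x_0^*$ near the diagonal. They then extract the phases of $\mathbf x_0$ from an eigenvector.

The masks enter their error bound only through the conditioning of the first stage. They analyze two families of masks, and propose looking for further well conditioned ones. This paper asks for the end point of that search: *what is the smallest condition number that local masks can have, and how close can one ptychographic window come to it?*

### 1.1. Local Correlation Measurements

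Write $[n]_0=\{0,\dots,n-1\}$. Throughout, $\delta\ge2$, $N:=2\delta-1$ and, except in Corollary 1, $d\ge N$. Signals are indexed modulo $d$. Masks $\mathbf m_1,\dots,\mathbf m_K\in\mathbb C^\delta$ are indexed by $[\delta]_0$ and extended by zero.

Let $T_\delta$ be the space of complex $d\times d$ matrices supported on the cyclic diagonals $X^{(k)}:=(X_{a,a+k})_a$ with $|k|<\delta$. We call $k$ a *lag*. The lifted measurement operator is

$$\mathcal A:T_\delta\to\mathbb C^{d\times K},\qquad \mathcal A(X)_{\ell,j}=\sum_{a,b\in[\delta]_0}\overline{m_j(a)}\,X_{\ell+a,\ell+b}\,m_j(b).$$

If $X_0\in T_\delta$ is the band of $\mathbf x_0\mathbf x_0^*$, then $\mathcal A(X_0)$ lists the squared correlations of $\mathbf x_0$ with all shifts of all masks.

Let $\kappa=\sigma_{\max}(\mathcal A)/\sigma_{\min}(\mathcal A)$, with Frobenius norms on both sides. Since $\mathcal A(X^*)=\overline{\mathcal A(X)}$, restricting to Hermitian matrices does not change $\kappa$. Our object of study is

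$$\kappa_*(\delta,d):=\inf\{\kappa:\ K\in\mathbb N,\ \mathbf m_1,\dots,\mathbf m_K\in\mathbb C^\delta\}.$$

### 1.2. Contributions

Put $\mu:=-\min_{x>0}\frac{\sin x}{x}=0.21723\ldots$

**Theorem 1.** *For all $\delta\ge2$ and $d\ge2\delta-1$,*

$$(1+\mu)(2\delta-1)\ \le\ \kappa_*(\delta,d)^2\ \le\ \frac{5\delta+1}{2}.$$

*The upper bound holds for a family of at most $21\delta$ masks, independent of $d$, each with at most five nonzero entries. Moreover, the limit $c_*=\lim_{\delta\to\infty}\kappa_*(\delta,d)/\sqrt\delta$ exists uniformly in $d$, and $1.560<c_*<1.582$.*

Masks with five "pinholes" are therefore asymptotically within $1.4\%$ of the best possible. We do not determine $c_*$ exactly. We do obtain the following sharp statements.

- Theorem 4 gives an exact variational formula for $\kappa_*$.
- Theorem 5 determines the optimal $\kappa^2$ up to an additive $3$ among masks with at most $s$ nonzero entries, for each $2\le s\le5$.
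- Theorem 6 extends the bounds to $n$-dimensional signals, where the five-pinhole constant becomes optimal as $n\to\infty$.

### 1.3. Connection to Ptychography and Finite Gabor Systems

In ptychography the masks cannot be chosen independently. They are the $N$ modulations of one *window* $\gamma\in\mathbb C^\delta$:

$$m_j(a)=N^{-1/4}\,\overline{\gamma(a)}\,e^{2\pi\mathrm i ja/N},\qquad j\in[N]_0. \tag{1}$$

This is the smallest number of masks for which $\mathcal A$ can be injective, since $\dim T_\delta=Nd$. The restriction turns out to cost at most a small constant factor.

**Theorem 2.** *There are explicit nonnegative windows $\gamma\in\mathbb R^\delta$, independent of $d$ and with fewer than $2\sqrt\delta+1$ nonzero entries, for which the masks (1) satisfy, respectively,*

1. *$\kappa\le 9\sqrt\delta+14\log\delta+314$ for every $\delta\ge64$;*
2. *$\kappa\le2\sqrt\delta+\mathcal O(\delta^{2/5})$ as $\delta\to\infty$.*

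With several windows, each contributing the masks (1), the remaining factor can be removed.

**Theorem 3.** *For every $\varepsilon>0$ there is an integer $P$ such that, for all large $\delta$, some $P$ windows in $\mathbb C^\delta$ give $\kappa\le(c_*+\varepsilon)\sqrt\delta$ for all $d\ge2\delta-1$.*

The windows of Theorem 2 are also useful without any support constraint. For $0\ne\gamma\in\mathbb C^{\mathbb Z_d}$ define the ambiguity margin

$$\operatorname{mar}(\gamma):=\|\gamma\|_2^{-2}\min_{k,l\in\mathbb Z_d}\Big|\sum_{a\in\mathbb Z_d}\gamma(a)\overline{\gamma(a+k)}e^{2\pi\mathrm i al/d}\Big|.$$

This is the reciprocal of the condition number of the lifted Gabor system. Moyal's identity gives $\operatorname{mar}(\gamma)\le(d+1)^{-1/2}$; see [10, Lemma 2.5].

**Corollary 1.** *For every $d\ge126$ there is an explicit $\gamma\in\mathbb C^{\mathbb Z_d}$ with $\operatorname{mar}(\gamma)\ge c\,d^{-1/2}$, where $c>0$ is absolute. As $d\to\infty$ through all integers, one can take $\operatorname{mar}(\gamma)\ge(1-o(1))(2d)^{-1/2}$.*

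### 1.4. Related Work

The exponential window of [8] has $\kappa=\mathcal O(\delta^2)$, and the two-entry masks of [7, Example 2] have $\kappa=\mathcal O(\delta)$. Preskitt [15] and Preskitt and Saab [16] derived formulas for the singular values of $\mathcal A$ and studied further windows. The best single-window bound that we know from this literature is $\mathcal O(\delta)$, for a flat window with one enlarged entry.

For unrestricted masks the order $\sqrt\delta$ is easy to reach: it suffices to multiply the first mask of [7, Example 2] by $\delta^{1/4}$. The content of Theorem 1 is thus the lower bound and the nearly matching constant. For a single window, the order itself is new as far as we know. Our windows combine a decreasing taper, as in [8], and an enlarged entry, as in [15, 16], on the nested array of Pal and Vaidyanathan [14].

Without locality, square-root lower bounds on lifted condition numbers are familiar from quantum tomography [18]. On $\mathbb Z_d$, Zhu and Wang [20] asymptotically attain the Moyal bound when $d$ is prime. Li [10] constructs windows with margin of order $d^{-3/2}$ for all $d$ and of order $d^{-1}$ for square $d$. He reaches order $d^{-1/2}$ for squarefree $d$ with boundedly many prime factors, all at least $5$. Corollary 1 gives the optimal order with no arithmetic condition.

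Several of our tools come from additive combinatorics.

- The test frequency in Lemma 3 is that of Rédei and Rényi [17] and Leech [9] for difference bases.
- The product with a Singer set in Section 5 also follows [17].
- The five-row array in Lemma 4 and its iteration belong to the theory of perfect difference families and additive permutations; see Mathon [12]. Ma and Yi [11] study the related covering problem for Golomb rulers, where five marks again suffice asymptotically.
- Choosing phases from a set with distinct differences, as in Lemma 2, is a standard device for constructing projective designs [3].

The corresponding extremal problem for a *single* autocorrelation, with no constraint on its support, is studied in [1, 2]. There Leech's constant $1.5602\ldots$ is not sharp [2], and Chen and Gu [4] have obtained the upper bound $1.5610183$. Our program allows sums of autocorrelations but constrains their supports, so neither statement directly gives a bound on $c_*$.

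### 1.5. Organization

Section 2 reduces mask design to a convex program and proves the lower bound. Section 3 constructs the pinhole masks. Section 4 proves Theorem 2 and Corollary 1. Section 5 proves Theorem 3 and the existence of $c_*$. Section 6 records consequences for recovery from noisy data, and Section 7 lists open questions.

## 2. The Optimal Condition Number as a Convex Program

For $w\in[0,\infty)^\delta$ let $R_w(k):=\sum_aw_aw_{a+k}$. Let $\mathcal C_\delta$ be the cone of finite sums of such sequences. For $r\in\mathcal C_\delta$ put $\hat r(\theta):=\sum_kr(k)e^{\mathrm ik\theta}$. Since $\hat R_w(\theta)=|\sum_aw_ae^{\mathrm ia\theta}|^2$, we have

$$0\le \hat r(\theta)\le\hat r(0),\qquad 0\le r(k)\le\hat r(0).$$

The cone is closed, because it is generated by a compact subset of the hyperplane $\hat r(0)=1$.

Let $\Theta_d:=\frac{2\pi}d[d]_0$, and expand each diagonal as $X^{(k)}_a=d^{-1/2}\sum_{\theta\in\Theta_d}\hat X^{(k)}(\theta)e^{\mathrm ia\theta}$.

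We first observe that the moduli of the masks already limit the conditioning.

**Lemma 1.** *Given any masks, put $r=\sum_jR_{|\mathbf m_j|^2}$, where the square is entrywise. Then $\sigma_{\max}^2\ge\hat r(0)$. Also $\sigma_{\min}^2\le r(k)$ for $0<|k|<\delta$, and $\sigma_{\min}^2\le\hat r(\theta)$ for $\theta\in\Theta_d$.*

*Proof.* Let $X$ be the matrix unit at position $(0,k)$. As $d\ge2\delta-1$, the congruence $b-a\equiv k \pmod d$ with $a,b\in[\delta]_0$ forces $b=a+k$. Hence $\|\mathcal A(X)\|^2=r(k)$.

For $X=d^{-1/2}\operatorname{diag}(e^{\mathrm ia\theta})$ we get $\|\mathcal A(X)\|^2=\hat r(\theta)$. Both matrices have norm one. ∎

Suitable phases turn these inequalities into equalities.

**Lemma 2.** *For each $w\in[0,\infty)^\delta$ there are finitely many masks such that, for all $Y\in\mathbb C^{\delta\times\delta}$,*

$$\sum_j|\mathbf m_j^*Y\mathbf m_j|^2=\Big|\sum_aw_aY_{aa}\Big|^2+\sum_{a\ne b}w_aw_b|Y_{ab}|^2. \tag{2}$$

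*They have the same support as $w$, and $21$ masks suffice if that support has at most five points. Consequently, for each $r\in\mathcal C_\delta$ there are masks with*

$$\|\mathcal A(X)\|^2=\sum_{0<|k|<\delta}r(k)\|X^{(k)}\|_2^2+\sum_{\theta\in\Theta_d}\hat r(\theta)|\hat X^{(0)}(\theta)|^2. \tag{3}$$

*Proof.* Let $a_1,\dots,a_t$ be the support of $w$. Choose integers $s_1,\dots,s_t$ and a modulus $Q$ such that the differences $s_i-s_{i'}$, $i\ne i'$, are nonzero and distinct modulo $Q$. In general one can take $s_i=2^i$ and $Q=2^{t+1}+1$. For $t\le5$ one can take $Q=21$ and distinct $s_i\in\{0,1,4,14,16\}$. Set

$$m_j(a_i)=Q^{-1/4}\sqrt{w_{a_i}}\;e^{2\pi\mathrm ijs_i/Q},\qquad j\in[Q]_0.$$

View $\mathbf m_j^*Y\mathbf m_j$ as a function of $j\in\mathbb Z_Q$. The diagonal entries of $Y$ contribute to frequency zero, and each off-diagonal entry that appears has its own nonzero frequency. Parseval's identity gives (2).

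Now take $Y=(X_{\ell+a,\ell+b})_{a,b}$ and sum over $\ell$. This gives (3) for $r=R_w$. For a sum of such sequences, take the union of the families. ∎

Define

$$\rho(\delta):=\min\{\hat r(0):\ r\in\mathcal C_\delta,\ r(k)\ge1\text{ for }0<|k|<\delta\}.$$

**Theorem 4.** *We have*

$$\kappa_*(\delta,d)^2=\min\{\hat r(0):\ r\in\mathcal C_\delta,\ r(k)\ge1\text{ for }0<|k|<\delta,\ \hat r\ge1\text{ on }\Theta_d\}.$$

*In particular, $\rho(\delta)\le\kappa_*(\delta,d)^2\le\rho(\delta)+1$. The same statements hold if the masks and the vectors $w$ are both restricted to at most $s$ nonzero entries.*

*Proof.* Scale any injective system so that $\sigma_{\min}=1$. Lemma 1 then gives a feasible $r$ with $\hat r(0)\le\kappa^2$. Conversely, for feasible $r$ the masks in (3) have $\sigma_{\min}\ge1$ and $\sigma_{\max}^2=\hat r(0)$. Finally, adding $R_{\mathbf e_0}$ to $r$ increases $\hat r$ by $1$ everywhere. None of these steps enlarges a support. ∎

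Lemma 1 also shows that evenly spread masks cannot be optimal. If $|m_j(a)|^2\le C\|\mathbf m_j\|_2^2/\delta$ for all $j$ and $a$, then $r(\delta-1)\le C^2\hat r(0)/\delta^2$, and so $\kappa\ge\delta/C$.

### 2.1. The Lower Bound

Let $l_\delta(\theta):=\sum_{|k|<\delta}\cos k\theta=\sin(N\theta/2)/\sin(\theta/2)$ be the Dirichlet kernel.

**Lemma 3.** *There is $\theta_*$ with $l_\delta(\theta_*)\le-\mu N$, and $\rho(\delta)\ge N-\min_\theta l_\delta(\theta)\ge(1+\mu)N$.*

*Proof.* For feasible $r$ and any real $\theta$,

$$\hat r(0)-\hat r(\theta)=\sum_{k\neq0}r(k)(1-\cos k\theta)\ge N-l_\delta(\theta), \tag{4}$$

and $\hat r(\theta)\ge0$. Let $\xi=4.493\ldots$ satisfy $\sin\xi=-\mu\xi$, and put $\theta_*=2\xi/N$. Since $0<\sin(\xi/N)\le\xi/N$, we get $l_\delta(\theta_*)\le-\mu N$. ∎

This proves the lower bound in Theorem 1. The first bound on $\rho$ in Lemma 3 is attained for $\delta=2$ by $w=(1,1)$, and for $\delta=3$ by $w=(1,\frac12,1)$.

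The samples $l_\delta(\theta)$, $\theta\in\Theta_d$, are the eigenvalues $\nu_j$ of the phase matrix $\widetilde X_0$ in [7, Section 3]. Hence (4) and Theorem 4 also give

$$\kappa_*^2\ge1+\max_j\nu_j-\min_j\nu_j.$$

The top gap of that spectrum controls the second stage of the algorithm, and its total width limits the first.

## 3. Masks with Five Pinholes

By Theorem 4, we want a random set of a few points in $[\delta]_0$ whose differences are spread evenly over all lags.

**Lemma 4.** *Let $L=\delta-1$. There are random integers $V_1,\dots,V_5$ such that, for all $i\ne i'$, we have $|V_i-V_{i'}|\le L$ and*

$$\mathbb P(V_i-V_{i'}=k)=\begin{cases}1/(2L),&|k|<L,\\ 1/(4L),&|k|=L.\end{cases}$$

*Proof.* Let $\chi$ be the quadratic character modulo $5$, with values $(0,1,-1,-1,1)$. As $t$ runs through $0,\dots,4$,

$$\chi(t+1)-\chi(t)=1,-2,0,2,-1,\qquad \chi(t+2)-\chi(t)=-1,-2,2,1,0.$$

So for $i\not\equiv i'$ the map $t\mapsto\chi(t+i)-\chi(t+i')$ is a bijection from $\mathbb Z_5$ onto $\{-2,\dots,2\}$.

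Let $t_1,t_2,\dots$ be independent and uniform on $\mathbb Z_5$, and put $Z_i=\sum_{h\ge1}5^{-h}\chi(t_h+i)$. Each difference $Z_i-Z_{i'}$ has independent uniform digits in balanced base $5$. It is therefore uniform on $[-\frac12,\frac12]$.

Let $U$ be uniform on $[0,1)$ and independent of the $t_h$. Set $V_i=\lfloor2LZ_i+U\rfloor$. Given that $2L(Z_i-Z_{i'})=x$, the event $V_i-V_{i'}=k$ has probability $(1-|k-x|)_+$. Averaging over $x\in[-L,L]$ proves the lemma. ∎

**Theorem 5.** *Let $2\le s\le5$. The least condition number $\kappa_s$ among families of masks with at most $s$ nonzero entries satisfies*

$$\frac{2s}{s-1}(\delta-1)\le\kappa_s^2\le\frac{2s}{s-1}(\delta-1)+3.$$

*The upper bound holds for a family of at most $21\delta$ masks that obeys (3) with $r(k)=1$ for $0<|k|<\delta$ and $\hat r\ge1$.*

*Proof.* If $w$ has at most $s$ nonzero entries, then $R_w(0)\ge\hat R_w(0)/s$ by Cauchy–Schwarz. A feasible $r$ therefore has

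$$(1-1/s)\,\hat r(0)\ge\sum_{k\ne0}r(k)\ge2L.$$

This is the lower bound.

For the upper bound let $w=\sum_{i=1}^s\mathbf e_{V_i-\min V}$. This random vector takes finitely many values in $[0,\infty)^\delta$. Put

$$r=\frac{2L}{s(s-1)}\,\mathbb ER_w+\frac12R_{\mathbf e_0+\mathbf e_L}+R_{\mathbf e_0}.$$

By Lemma 4, $r(k)=1$ for $0<|k|\le L$. Also $\hat r\ge1$ and $\hat r(0)=\frac{2Ls}{s-1}+3$.

Even sequences on $\{-L,\dots,L\}$ form a space of dimension $\delta$. By Carathéodory's theorem for cones, $r$ is a sum of at most $\delta$ sequences $R_{w'}$, where each $w'$ has at most $s$ nonzero entries. Lemma 2 finishes the proof. ∎

The case $s=5$ is the upper bound in Theorem 1.

### 3.1. Images and Higher Dimensions

Now consider signals on $\mathbb Z_d^n$, masks on $[\delta]_0^n$, and lags in $\{-L,\dots,L\}^n$. Denote the optimal condition number by $\kappa_{*,n}$. Lemmas 1 and 2 and Theorem 4 hold with the same proofs.

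**Theorem 6.** *For all $n\ge1$,*

$$\max\Big\{1+\mu,\ \frac54\big(1-e^{-n/7000}\big)\Big\}\le\frac{\kappa_{*,n}^2}{N^n}\le\frac54+\frac{2n}N .$$

*The upper bound again uses masks with at most five nonzero entries.*

*Proof.* Use $n$ independent copies of Lemma 4 as the coordinates of five random points. Let $w$ be their counting measure, translated into $[\delta]_0^n$. The sequence $r=\frac{(2L)^n}{20}\mathbb ER_w$ has $\hat r(0)=\frac54(2L)^n$, and $r(k)\le1$ for $k\neq0$.

The deficits $1-r(k)$ over nonzero lags sum to $N^n-(2L)^n$. Two-point vectors fill them at a cost of twice this amount in $\hat r(0)$. Therefore

$$\kappa_{*,n}^2\le\tfrac54N^n+\tfrac34\big(N^n-(N-1)^n\big)+1\le\tfrac54N^n+2nN^{n-1}.$$

The lower bound $1+\mu$ follows as in (4), using the frequency $(\theta_*,0,\dots,0)$.

For the other lower bound, call a lag $k$ *typical* if $\frac1n\sum_{h=1}^n\cos(\theta_*k_h)<-\frac15$. The zero lag is not typical. For a uniformly random lag, the summands are independent, lie in $[-1,1]$, and have mean at most $-\mu$. By Hoeffding's inequality [5], the proportion of atypical lags is at most

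$$\exp\big(-n(\mu-\tfrac15)^2/2\big)\le e^{-n/7000}.$$

Join two points of $[\delta]_0^n$ when their difference is typical. This graph has no clique $a^1,\dots,a^6$, since such a clique would give

$$0\le\frac1n\sum_{h=1}^n\Big|\sum_{i=1}^6e^{\mathrm i\theta_*a^i_h}\Big|^2<6-\frac{30}5=0.$$

The Motzkin–Straus theorem [13] says that, in a graph with no six-vertex clique, nonnegative weights satisfy $\sum w_aw_b\le\frac45(\sum_aw_a)^2$, where the first sum is over ordered adjacent pairs. Hence $\sum_{k\text{ typical}}r(k)\le\frac45\hat r(0)$ for every $r$ in the cone. For feasible $r$ the left side is at least $(1-e^{-n/7000})N^n$. ∎

## 4. A Single Window

Define the ambiguity function $A_\gamma(k,\theta):=\sum_a\gamma(a)\overline{\gamma(a+k)}e^{\mathrm ia\theta}$. For the masks (1),

$$\mathcal A(X)_{\ell,j}=N^{-1/2}\sum_{|k|<\delta}e^{2\pi\mathrm ijk/N}\sum_a\gamma(a)\overline{\gamma(a+k)}X^{(k)}_{\ell+a}.$$

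Parseval's identity in $j$ and then in $\ell$ gives the known diagonalization (see [16, Proposition 1])

$$\|\mathcal A(X)\|^2=\sum_{|k|<\delta}\sum_{\theta\in\Theta_d}|A_\gamma(k,\theta)|^2|\hat X^{(k)}(\theta)|^2. \tag{5}$$

We have $|A_\gamma|\le\|\gamma\|_2^2$ and $|A_\gamma(-k,\theta)|=|A_\gamma(k,-\theta)|$. Hence

$$\kappa\le\frac{\|\gamma\|_2^2}{\phi(\gamma)},\qquad \phi(\gamma):=\min_{0\le k<\delta,\ \theta\in\mathbb R}|A_\gamma(k,\theta)|. \tag{6}$$

Translating $\gamma$ does not change $|A_\gamma|$, so we may place it on any interval of $\delta$ integers.

We will choose a support on which most lags occur only once, so that no cancellation is possible at those lags. Each remaining lag produces a long exponential sum, which we keep away from zero by tapering the window.

### 4.1. Tapered Exponential Sums

The next lemma is a quantitative form of the Eneström–Kakeya argument.

**Lemma 5.** *Let $c_0\ge\dots\ge c_M>c_{M+1}=0$, and put $\Delta_j=c_{j-1}-c_j$. Let $F(\theta)=\sum_{l=0}^Mc_le^{\mathrm il\theta}$ and $0\le\theta\le\pi$.*

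*(a) If $M\theta\le\pi$, then $\operatorname{Re}F(\theta)\ge\Delta_1$.*

*(b) If $M\theta>\pi$ and $\Delta_j\ge\pi/(2j^2)$ for $1\le j\le M$, then $|F(\theta)|\ge1$.*

*(c) If $M\theta>\pi$ and $\Delta_j\ge\alpha/j$ for $1\le j\le M$, then*

$$|F(\theta)|\ge\frac{\alpha}{4\sin(\theta/2)}\qquad\text{and}\qquad|F(\theta)|\ge\tfrac12\sqrt{\alpha\Delta_1}.$$

*Proof.* The case $\theta=0$ is clear. Otherwise put $h=\theta/2$. Summation by parts gives

$$F(\theta)=\sum_{j=1}^{M+1}\Delta_j\,e^{\mathrm i(j-1)h}\,\frac{\sin jh}{\sin h}.$$

If $M\theta\le\pi$, then $(j-1)h\le\pi/2$ and $jh\le\pi$ in every term. All terms then have nonnegative real part, and the first equals $\Delta_1$. This proves (a).

Suppose $M\theta>\pi$, and let $J=\lfloor\pi/\theta\rfloor$. Then $1\le J\le M$ and $(J+1)h>\pi/2$. Also $\sin jh\ge2jh/\pi$ for $j\le J$. Every term of $e^{\mathrm ih}F(\theta)$ has nonnegative imaginary part, so

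$$|F(\theta)|\ge\frac1{\sin h}\sum_{j=1}^J\Delta_j\sin^2jh. \tag{7}$$

In case (b), the right side is at least $\frac\pi2\big(\sin h+4(J-1)h/\pi^2\big)$. If $h\ge\pi/4$, then $\sin h>2/\pi$ and we are done. If $h<\pi/4$, then $\sin h\ge8h/\pi^2$, so the bracket is at least $4(J+1)h/\pi^2>2/\pi$.

In case (c), the sum in (7) is at least $\alpha(2h/\pi)^2J(J+1)/2\ge\alpha/4$. This is the first bound. The term $j=1$ alone gives $|F(\theta)|\ge\Delta_1\sin h$. The geometric mean of these two estimates is the second bound. ∎

### 4.2. The Nested Window

Let $\delta\ge64$ and $p=\lceil\sqrt\delta\,\rceil$. Write $\delta=pq+t$ with $1\le t\le p$. Then $p-2\le q\le p-1$ and $q\ge7$, and

$$p+q<p+\delta/p\le2\sqrt\delta+\tfrac18 .$$

Take decreasing sequences

$$H=a_0>a_1>\dots>a_{p-1}\ge1,\qquad H=b_0>b_1>\dots>b_{q-1}\ge1.$$

Define $g:\mathbb Z\to[0,\infty)$ by $g(-i)=a_i$ and $g(jp)=b_j$, with $g=0$ elsewhere. Its support spans $pq$ consecutive integers. To reach length $\delta$ we add one point:

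$$\gamma:=g+\tau\mathbf e_z,\qquad z:=(q-1)p+t .$$

The window $\gamma$ has $p+q$ nonzero entries. All estimates below depend on $\tau\in\mathbb C$ only through $|\tau|$.

Write a lag $0<k<pq$ as $k=jp+i$ with $0\le i<p$. Call it *mixed* if $i,j\ge1$, and *pure* otherwise.

**Lemma 6.** *(a) At a mixed lag, $|A_g(k,\theta)|=a_ib_j$.*

*(b) At the pure lags,*

$$|A_g(i,\theta)|=\Big|\sum_{l=0}^{p-1-i}a_la_{l+i}e^{\mathrm il\theta}\Big|,\qquad |A_g(jp,\theta)|=\Big|\sum_{l=0}^{q-1-j}b_lb_{l+j}e^{\mathrm ilp\theta}\Big|.$$

*(c) The difference $A_\gamma(k,\theta)-A_g(k,\theta)$ has modulus $|\tau|\,g(z-k)$ for $k>0$, and $|\tau|^2$ for $k=0$.*

*(d) For $pq\le k<\delta$ we have $|A_\gamma(k,\theta)|\ge|\tau|$. The lag $z$ is either mixed or equal to $pq$.*

*Proof.* Take two distinct points in the support of $g$. If both are nonpositive, their distance is less than $p$. If both are nonnegative, it is a multiple of $p$. Otherwise they are $-i$ and $jp$ with $i,j\ge1$, and their distance determines them. This gives (a) and (b).

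Part (c) holds because $z$ lies to the right of the support of $g$. For $pq\le k<\delta$ we have $A_g(k,\cdot)=0$ and $0\le k-z\le p-1$, so $g(z-k)\ge1$. The claim about $z$ follows from $1\le t\le p$. ∎

The sums in (b) inherit the taper of the window. Indeed, let $c_l=a_la_{l+i}$ with $i\ge0$ and $M=p-1-i$. Then

$$\Delta_l\ge(a_{l-1}-a_l)\,a_{l+i}\ge a_{l-1}-a_l\quad(1\le l\le M),\qquad\Delta_1\ge H-a_1, \tag{8}$$

where the last bound also holds when $M=0$. The same is true for $b$. By periodicity and conjugation, Lemma 5 then applies at every real frequency.

**Proof of Theorem 2(1).** Take $|\tau|=0.3$ and

$$a_l=b_l=1+\frac\pi{2l+1}\quad(l\ge1),\qquad W:=\sum_{i=1}^{p-1}a_i^2+\sum_{j=1}^{q-1}b_j^2,\qquad H^2:=\frac W3+90.$$

Then $a_1<2.05$, $b_{q-1}<1.25$ and $H>9.6$. We have $\sum_{l=1}^{p-1}\frac2{2l+1}\le\log p$ and $\pi^2\sum_{l\ge1}(2l+1)^{-2}<2.31$. Hence

$$W\le2\sqrt\delta+\pi\log\delta+3.$$

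We claim that $|A_g(k,\theta)|\ge1$ for $0\le k<pq$. This is clear at mixed lags. For $l\ge2$ we have $a_{l-1}-a_l=2\pi/(4l^2-1)\ge\pi/(2l^2)$, and also $H-a_1\ge\pi/2$. So at pure lags the claim follows from (8) and Lemma 5(a),(b).

For $k=0$ we use

$$\sum_{j=1}^l\cos j\theta\ge-\frac{l+2}3\qquad(l\ge1). \tag{9}$$

For $l=1$ and $l=2$ the minima of the left side are $-1$ and $-9/8$. For $l\ge3$ and $\theta\in[0,\pi]$, the kernel $1+2\sum_{j\le l}\cos j\theta$ can be negative only when $\theta/2>\pi/(2l+1)$. It is thus at least $-1/\sin\frac\pi{2l+1}\ge-\frac{2l+1}3$. This proves (9).

Summing by parts on each of the two progressions now gives

$$\operatorname{Re}A_g(0,\theta)\ge H^2-\frac{W+4a_1^2}3>1,$$

which proves the claim.

Next we add the point $z$. For $0\le k<pq$ with $k\ne z$, Lemma 6(c) gives $|A_\gamma|\ge1-0.3\cdot2.05>0.3$. If $k=z<pq$, then

$$|A_\gamma|\ge0.3H-a_tb_{q-1}>2.88-2.57>0.3.$$

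Together with Lemma 6(d), this shows $\phi(\gamma)\ge0.3$. By (6),

$$\kappa\le\frac{4W/3+90.09}{0.3}\le9\sqrt\delta+14\log\delta+314.\qquad∎$$

When $\delta=p^2$ with $p\geq2$, one can take $q=p$ and omit the extra point. The same proof with $H^2=W/3+14$ gives $\phi\ge1$, and so $\kappa\le\frac83\sqrt\delta+4.2\log\delta+18$.

To reach the constant $2$, the central entry must carry a negligible share of the energy. It then no longer dominates the lag $k=0$. We prevent cancellation there by giving the two progressions tapers of different strengths.

**Proof of Theorem 2(2).** Take $|\tau|=3$, $\Lambda=200$, and

$$H=p^{2/5},\qquad\alpha=\Lambda p^{-2/5},\qquad\beta=\Lambda^2p^{-1/5},$$

$$a_i=1+\alpha\log\frac pi,\qquad b_j=1+\beta\log\frac qj\qquad(i,j\ge1).$$

Throughout, $\delta$ is large. Then $a_1,b_1=1+o(1)$, and we may assume both are at most $1.1$. We have $a_{l-1}-a_l\ge\alpha/l$ and $b_{l-1}-b_l\ge\beta/l$ for all $l\geq1$. Comparison with $\int_0^1\log(1/x)\,dx=1$ and $\int_0^1\log^2x\,dx=2$ gives

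$$\sum_{i\ge1}(a_i^2-1)\le3\alpha p,\qquad\sum_{j\ge1}(b_j^2-1)\le3\beta q. \tag{10}$$

Hence $\|\gamma\|_2^2=p+q+\mathcal O(p^{4/5})\le2\sqrt\delta+\mathcal O(\delta^{2/5})$. By (6), it remains to show that $\phi(\gamma)\ge1$.

*Nonzero lags.* At a pure lag, (8) and Lemma 5(a),(c) give

$$|A_g|\ge\min\Big\{\frac H2,\ \frac12\sqrt{\frac{\alpha H}2}\Big\}=5.$$

The extra point changes this by at most $3.3$. At a mixed lag, $1\le|A_g|\le1.21$, and the extra point contributes either nothing or a term of modulus at least $3$. Lemma 6(d) covers the remaining lags. So $|A_\gamma(k,\theta)|\ge1$ for $0<k<\delta$.

*The zero lag.* It suffices to prove $|A_g(0,\theta)|\ge10$ for $0<\theta\le\pi$. Write

$$A_g(0,\theta)=H^2+P_1+P_2,\qquad P_1=\sum_{i=1}^{p-1}a_i^2e^{-\mathrm ii\theta},\qquad P_2=\sum_{j=1}^{q-1}b_j^2e^{\mathrm ijp\theta}.$$

Let $\psi\in[0,\pi]$ be the distance from $p\theta$ to $2\pi\mathbb Z$. Put $u=\sin(\theta/2)$ and $v=\sin(\psi/2)$. Using (10) for $P_1$, and summation by parts for $P_2$, we get

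$$|P_1|\le\frac vu+4\alpha p,\qquad|P_2|\le\frac{b_1^2}v\le\frac2v. \tag{11}$$

If both $\operatorname{Re}P_1$ and $\operatorname{Re}P_2$ are at least $-H^2/3$, then $|A_g(0,\theta)|\ge H^2/3\ge10$. Two cases remain.

*Case 1: $\operatorname{Re}P_1<-H^2/3$.* Apply Lemma 5 with $c_l=a_l^2$. Part (a) shows that $(p-1)\theta>\pi$, and part (c) then gives $|H^2+P_1|\ge\alpha/(4u)$.

Since $\alpha p=o(H^2)$, (11) forces $v/u\ge H^2/4$. Thus $|P_2|\le8/(H^2u)$ and $1/u\ge H^2/4$. It follows that

$$|A_g(0,\theta)|\ge\frac1u\Big(\frac\alpha4-\frac8{H^2}\Big)\ge\frac{\alpha H^2}{16}-2\ge10.$$

*Case 2: $\operatorname{Re}P_2<-H^2/3$.* In the same way, $(q-1)\psi>\pi$ and $|H^2+P_2|\ge\beta/(4v)$. By (11), $v\le6/H^2$.

If $\theta\ge\pi/p$, then $u\ge1/p$, and

$$|A_g(0,\theta)|\ge\frac{\beta H^2}{24}-\frac{6p}{H^2}-4\alpha p=\Big(\frac{\Lambda^2}{24}-4\Lambda\Big)p^{3/5}-6p^{1/5}\ge10.$$

If $\theta<\pi/p$, then $p\theta=\psi\le\pi v=o(1)$, so $\operatorname{Re}P_1\ge(1-o(1))p$. Since $\psi>\pi/q$, (11) gives

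$$|P_2|\le\frac{b_1^2}{\sin(\pi/(2q))}=\Big(\frac2\pi+o(1)\Big)p.$$

Hence $\operatorname{Re}A_g(0,\theta)\ge(1-2/\pi-o(1))p\ge10$. All error terms are uniform in $\theta$, so the proof is complete. ∎

### 4.3. Windows on $\mathbb Z_d$

**Proof of Corollary 1.** Let $\delta=\lfloor d/2\rfloor+1\ge64$. Take either window above with $\arg\tau=\pi/4$, translate it to $[\delta]_0$, and regard it as a vector on $\mathbb Z_d$. By symmetry it suffices to consider $0\le k\le d/2$.

If $k<d/2$, no term wraps around. The cyclic ambiguity coefficient is then $A_\gamma(k,2\pi l/d)$.

If $k=d/2=\delta-1$, the coefficient is $\gamma(0)\big(\bar\tau+(-1)^l\tau\big)$. Its modulus is $\sqrt2\,\gamma(0)|\tau|=\sqrt2\,|A_\gamma(\delta-1,0)|$.

Thus $\operatorname{mar}(\gamma)\ge\phi(\gamma)/\|\gamma\|_2^2$. The two proofs above bound the reciprocal of this ratio by $9\sqrt\delta+14\log\delta+314$ and by $(2+o(1))\sqrt\delta=(1+o(1))\sqrt{2d}$, respectively. ∎

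## 5. A Bounded Number of Windows

We now prove Theorem 3 and the existence of $c_*$, which completes Theorem 1. The idea is to enlarge an optimal design of fixed length $\delta_0$.

By (5), a family of windows satisfying

$$\sum_j|A_{\gamma_j}(k,\theta)|^2\ge1\qquad(0\le k<\delta,\ \theta\in\mathbb R) \tag{12}$$

has $\kappa^2\le\sum_j\|\gamma_j\|_2^4$. We call this last sum the *cost* of the family.

**Proof of Theorem 3.** Fix $\delta_0\ge3$, and let $r$ attain $\rho(\delta_0)$. Apply Lemma 2 to $r+R_{\mathbf e_0}$, and let $h_1,\dots,h_K\in\mathbb C^{\delta_0}$ be the conjugates of the resulting masks. In (2), take $Y$ with entries $Y_{a,a+c}=e^{\mathrm ia\theta}$ and zeros elsewhere. This gives

$$\sum_j|A_{h_j}(c,\theta)|^2\ge1\quad(0\le c<\delta_0,\ \theta\in\mathbb R),\qquad\sum_j\|h_j\|_2^4=\rho(\delta_0)+1. \tag{13}$$

For large $\delta$, let $p$ be the largest prime with $Q:=p^2+p+1\le\delta/\delta_0$. The prime number theorem gives $Q=(1+o(1))\delta/\delta_0$. By Singer's theorem [19], there is a set $S\subset[Q]_0$ of size $p+1$ in which every nonzero residue modulo $Q$ occurs exactly once as a difference. We use three kinds of windows.

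*Product windows.* Put $\gamma_j(Qa+s)=h_j(a)$ for $a\in[\delta_0]_0$ and $s\in S$, with $\gamma_j=0$ elsewhere.

Let $0<k<Q(\delta_0-1)$ with $Q\nmid k$. There is a unique pair $s,s'\in S$ with $k=Qc+s'-s$ for an integer $c$, and this integer satisfies $0\le c<\delta_0$. Therefore

$$A_{\gamma_j}(k,\theta)=e^{\mathrm is\theta}A_{h_j}(c,Q\theta).$$

By (13), condition (12) holds at these lags. The cost is $(p+1)^2(\rho(\delta_0)+1)$.

*Windows for multiples of $Q$.* The window $\mathbf e_0$ handles $k=0$. The windows $\mathbf e_0+\mathbf e_{cQ}$ handle $k=cQ$ for $1\le c\le\delta_0-2$. Their total cost is at most $4\delta_0$.

*A window for the longest lags.* Let $b=\lceil(\delta-Q(\delta_0-1))^{1/2}\rceil$, so that $b^2=(1+o(1))\delta/\delta_0<\delta/2$. Take the indicator of

$$[b]_0\cup\{\delta-1-jb:\ j\in[b]_0\}.$$

Each lag from $\delta-b^2$ to $\delta-1$ occurs exactly once in this set. This gives (12) for all $k\ge Q(\delta_0-1)$, at cost $4b^2$.

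In total we have used $K+\delta_0$ windows, a number independent of $\delta$. Their condition number satisfies

$$\rho(\delta)\le\kappa_*(\delta,d)^2\le\kappa^2\le\Big(\frac{\rho(\delta_0)+5}{\delta_0}+o(1)\Big)\delta .$$

Define $c_*$ by $c_*^2=\liminf_\delta\rho(\delta)/\delta$. Choosing $\delta_0$ large along a sequence that realizes this lower limit makes $(\rho(\delta_0)+5)/\delta_0$ arbitrarily close to $c_*^2$. So $\kappa_*(\delta,d)/\sqrt\delta\to c_*$ uniformly in $d$, and Theorem 3 follows. ∎

Finally, Sections 2 and 3 give $\sqrt{2(1+\mu)}\le c_*\le\sqrt{5/2}$, as claimed in Theorem 1.

## 6. Recovery Guarantees

Suppose $\mathbf y=\mathcal A(X_0)+\mathbf n$, and put $\mathrm{SNR}=\|\mathcal A(X_0)\|/\|\mathbf n\|$. The least squares solution $X\in T_\delta$ satisfies

$$\|X-X_0\|_F\le\sigma_{\min}^{-1}\|\mathbf n\|\le\frac{\kappa}{\mathrm{SNR}}\,\|X_0\|_F. \tag{14}$$

The signal recovery bound of [16, Theorem 1] depends on the masks and the noise only through the middle term. At a given SNR, Theorem 2 therefore improves the guarantee obtained from (14) by a factor of order $\sqrt\delta$ over the bound $\kappa=\mathcal O(\delta)$.

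The pinhole masks do better still on signals of bounded dynamic range, such as pure phase objects. For these signals the first stage loses only a constant factor.

**Corollary 2.** *Use the masks of Theorem 5 with $s=5$. If $\mathbf x_0$ has no zero entry and $\Gamma=\|\mathbf x_0\|_\infty/\min_a|(x_0)_a|$, then for all $\delta\geq 2$ and $d\ge2\delta-1$,*

$$\frac{\|X-X_0\|_F}{\|X_0\|_F}\le\sqrt{\frac52}\cdot\frac{\Gamma}{\mathrm{SNR}}.$$

*Proof.* These masks have $r(k)=1$ for $0<|k|<\delta$, and $\hat r(0)-1=(5\delta-1)/2\le\frac32N$. So (3) gives

$$\|\mathcal A(X_0)\|^2\le\|X_0\|_F^2+\tfrac32N\|\mathbf x_0\|_4^4 .$$

Each of the $N$ diagonals of $X_0$ has squared norm at least $\Gamma^{-2}\|\mathbf x_0\|_4^4$. Hence $\|\mathcal A(X_0)\|^2\le\frac52\Gamma^2\|X_0\|_F^2$. Since $\sigma_{\min}\ge1$, we also have $\|X-X_0\|_F\le\|\mathbf n\|=\|\mathcal A(X_0)\|/\mathrm{SNR}$. ∎

## 7. Concluding Remarks

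The best condition number of the lifted local system grows like $\sqrt\delta$, and one nonnegative window attains this order. Two constants remain undetermined. The first is $c_*$. By Theorem 4, it would equal Leech's constant $\sqrt{2(1+\mu)}$ if $l_\delta-\min l_\delta$ were always a sum of squared moduli of polynomials of degree less than $\delta$ with nonnegative coefficients. We do not know whether this holds. The second is the best constant for a single window, which lies between $c_*$ and $2$.

Our results concern only the linear stage. They do not remove the growth with $d$ of the worst-case recovery error, which is intrinsic to local measurements [6].

The condition number also ignores how much light a mask transmits. Section 2 shows that evenly spread masks have $\kappa\gtrsim\delta$, so concentration is necessary for any better order. It would be useful to find the exact trade-off between conditioning and transmitted light, and to extend Theorem 4 to the larger scan steps considered in [16].
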